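# A Short Proof of No-Regret Learning in Weakly Smooth MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with continuous states and actions is possible only under structural assumptions. Maran, Metelli, Papini and Restelli showed that it suffices for the Bellman optimality operator to preserve smoothness of order $\nu>d/2-1$. In this case their algorithm, Legendre-Eleanor, has regret $\widetilde{\mathcal O}\big(C^HK^{\frac{3d/2+\nu+1}{d+2(\nu+1)}}\big)$. Their proof rests on a theorem on simultaneous polynomial approximation and on the regret theorem for MDPs with low inherent Bellman error. We give a short, self-contained proof that uses neither. An explicit averaging formula supplies the approximation, and the constraint sets of the algorithm need not be closed under Bellman updates. With one further step, the proof gives a strictly smaller exponent and shows that the same algorithm is no-regret for every $\nu$ and $d$.

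## 1. Introduction

In *reinforcement learning* (RL), an agent learns to act in an unknown Markov decision process (MDP). Its performance is measured by the *regret*, the reward lost over $K$ episodes in comparison with an optimal policy. Regret of order $\sqrt K$ is achievable in *tabular MDPs* (Azar et al., 2017) and *linear MDPs* (Jin et al., 2020). For *Lipschitz MDPs* with a $d$-dimensional state-action space, the order is $K^{\frac{d+1}{d+2}}$ (Song & Sun, 2019). To describe what lies in between, Maran et al. (2024a) introduced *Weakly Smooth MDPs*. Their main result (their Theorem 1) is a regret bound for this class whose exponent tends to $1/2$ as the smoothness grows.

**Why Another Proof?** The original argument is a reduction to the regret theorem of Zanette et al. (2020). That theorem requires sets of polynomials that are approximately closed under the Bellman operator. To build them, one mollifies each Bellman update, approximates it together with its derivatives by a theorem of Bagby et al. (2002), and enlarges the sets from stage to stage. Most of the work is therefore contained in the two cited theorems.

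**Our Contributions.** We prove the bound directly, for the same algorithm and the same polynomial degree. Two observations keep the proof short.

1. A smooth function can be approximated by a polynomial that is a fixed linear combination of *averages of its translates*. Such a polynomial automatically inherits the smoothness of the function, so no derivative has to be approximated.
2. Closure is unnecessary. Optimism only requires the approximants of the $H$ optimal value functions to lie in the constraint sets. Every other Bellman update can be compared with a polynomial outside those sets. One inequality for ridge regression covers both uses.

Sections 2–4 describe the setting and the algorithm. Section 5 states the theorem and the improved bound, and Section 6 discusses earlier work. All proofs are in Appendix B.

## 2. Preliminaries

**Markov decision processes.** We consider an MDP $(\mathcal S,\mathcal A,p,r,H)$ in which $\mathcal S$ and $\mathcal A$ are cubes and $\mathcal Z:=\mathcal S\times\mathcal A=[-1,1]^d$. In episode $k\in[K]$, the environment selects an arbitrary initial state $s_1^k$ and the agent selects a policy $\pi_k$. At stage $h\in[H]$, the agent visits $z_h^k=(s_h^k,a_h^k)$, observes a reward $r_h^k$, and moves to $s_{h+1}^k\sim p_h(\cdot|z_h^k)$. Given the past, $r_h^k-r_h(z_h^k)$ is centered and $\sigma$-subgaussian. The last transition $p_H$ is irrelevant and may be fixed arbitrarily.

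**Value functions and Bellman operators.** For continuous $f:\mathcal Z\to\mathbb R$, set
$$V_f(s):=\max_{a\in\mathcal A}f(s,a),\qquad \mathcal T_hf(z):=r_h(z)+\mathbb E_{s'\sim p_h(\cdot|z)}V_f(s').$$
These maps are non-expansive:
$$\|\mathcal T_hf-\mathcal T_hg\|_\infty\le\|V_f-V_g\|_\infty\le\|f-g\|_\infty.\tag{1}$$
The optimal value functions satisfy $Q_{H+1}^*=0$, $Q_h^*=\mathcal T_hQ_{h+1}^*$ and $V_h^*=V_{Q_h^*}$.

**Regret.** Writing $V_1^\pi$ for the expected return of a policy $\pi$, the regret is
$$R_K:=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Smooth functions.** Fix an integer $\nu\ge0$ and put $m:=\nu+1$. The space $\mathcal C^{\nu,1}$ consists of the $\nu$ times differentiable functions whose derivatives of order $\nu$ are Lipschitz. Its norm is
$$\|f\|_{\mathcal C}:=\max_{|\alpha|\le m}\|D^\alpha f\|_{L^\infty}.$$
On a box or on $\mathbb R^d$, the inequality $\|f\|_{\mathcal C}\le c$ means that the derivatives of order at most $\nu$ are bounded by $c$, and that those of order $\nu$ are $c$-Lipschitz for the $\ell_1$ distance.

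Throughout, $\mathcal O$ hides factors depending only on $d$ and $\nu$, and $\widetilde{\mathcal O}$ also hides powers of $\log(2HK/\delta)$.

## 3. Smoothness in MDPs

We make a single assumption on the environment.

**Assumption 1** (Weakly Smooth MDP of order $\nu$; Maran et al., 2024a). There is $C_{\mathcal T}\ge1$ such that every $\mathcal T_h$ maps $\mathcal C^{\nu,1}(\mathcal Z)$ into itself, with $\|\mathcal T_hf\|_{\mathcal C}\le C_{\mathcal T}(\|f\|_{\mathcal C}+1)$.

By backward induction, the optimal value functions are smooth:
$$\|Q_h^*\|_{\mathcal C}\le b_h:=\sum_{j=1}^{H-h+1}C_{\mathcal T}^{\,j}.\tag{2}$$

## 4. Polynomial Representations

Let $\mathcal P_N$ be the space of polynomials on $\mathcal Z$ of total degree at most $N$. Its dimension is $n=\binom{N+d}{d}\le(N+1)^d$. The following lemma, proved in Appendix B.1, is all the approximation theory we need.

**Lemma 1.** *There is $J\ge1$, depending only on $d$ and $\nu$, with the following property. For every $N\ge1$ there is a linear map $\Pi:\mathcal C^{\nu,1}(\mathcal Z)\to\mathcal P_N$ such that*
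$$\|f-\Pi f\|_\infty\le JN^{-m}\|f\|_{\mathcal C},\qquad\|\Pi f\|_{\mathcal C}\le J\|f\|_{\mathcal C}.$$

Let $\varphi_j$ be the Legendre polynomial of degree $j$, normalized in $L^2[-1,1]$. The *Legendre feature map* is
$$\varphi(z):=n^{-1/2}\Big(\prod_{i=1}^d\varphi_{\alpha_i}(z_i)\Big)_{|\alpha|\le N}\in\mathbb R^n.$$
We identify $g\in\mathcal P_N$ with its coefficient vector. Thus $g(z)=\varphi(z)^\top g$, and $\|g\|_2$ is the Euclidean norm of the coefficients. Orthonormality and the classical bound $|\varphi_j|\le\sqrt{j+1/2}$ give
$$\|g\|_2=\sqrt n\,\|g\|_{L^2}\le\sqrt{2^dn}\,\|g\|_\infty,\qquad\|\varphi(z)\|_2\le L:=(N+1)^{d/2}.\tag{3}$$

### 4.1. Weakly Smooth MDPs: Legendre-Eleanor

Legendre-Eleanor is the Eleanor algorithm of Zanette et al. (2020), run with the features $\varphi$ and the constraint sets
$$\mathcal B_h:=\{g\in\mathcal P_N:\|g\|_{\mathcal C}\le B_h\},\qquad\mathcal B_{H+1}:=\{0\}.$$
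The design matrix, its norm, and the ridge estimate of $\mathcal T_hf$ are
$$\Sigma_h^k:=I+\sum_{i<k}\varphi(z_h^i)\varphi(z_h^i)^\top,\qquad\|g\|_{h,k}^2:=g^\top\Sigma_h^kg=\|g\|_2^2+\sum_{i<k}g(z_h^i)^2,$$
$$\widehat{\mathcal T}_h^kf:=(\Sigma_h^k)^{-1}\sum_{i<k}\varphi(z_h^i)\big(r_h^i+V_f(s_{h+1}^i)\big).$$
A sequence $(f_h)_{h=1}^{H+1}$ with $f_h\in\mathcal B_h$ is *feasible* in episode $k$ if
$$\|f_h-\widehat{\mathcal T}_h^kf_{h+1}\|_{h,k}\le\rho_h^k\qquad\text{for all }h\in[H].\tag{4}$$
The algorithm picks a feasible sequence $(f_h^k)_h$ that maximizes $V_{f_1}(s_1^k)$, or the zero sequence if none is feasible. It then plays $a_h^k\in\arg\max_af_h^k(s_h^k,a)$. Ties are broken by a fixed measurable rule.

### 4.2. Choice of the Parameters

We allow any radii $B_h\ge Jb_h$. This includes the choice of Maran et al. (2024a), given by the recursion $B_h=3JC_{\mathcal T}(B_{h+1}+1)$, which we start from $B_{H+1}=0$. We call these the *original radii*. Put
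$$B:=\max_hB_h,\qquad G:=JC_{\mathcal T}(B+1),\qquad\varepsilon:=GN^{-m}.$$
As in Eleanor, the confidence radius has a noise term, a regularization term and a misspecification term:
$$\rho_h^k:=\beta_k+\max_{g\in\mathcal B_h}\|g\|_2+2\varepsilon\sqrt k,\tag{5}$$
$$\beta_k:=(\sigma+B)\Big(1+\sqrt{n\log(1+kL^2/n)+2n\log(1+4\sqrt k)+2\log(2HK/\delta)}\Big).$$
The factor $\sigma+B$ is the noise level of the regression targets. The remark in Appendix B.3 covers the variant in which the algorithm is given the inherent Bellman error instead of $2\varepsilon$.

## 5. Theoretical Guarantees

The first result is Theorem 1 of Maran et al. (2024a).

**Theorem 1.** *Consider a Weakly Smooth MDP of order $\nu>d/2-1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Legendre-Eleanor with $N=\lceil K^{\frac1{d+2(\nu+1)}}\rceil$ satisfies*
$$R_K\le\widetilde{\mathcal O}\Big(H(\sigma+G)\,K^{\frac{3d/2+\nu+1}{d+2(\nu+1)}}\Big).$$
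*For the original radii, the entire dependence on $H$ is bounded by $C_{\rm Ele}^H$, where $C_{\rm Ele}$ depends only on $d$, $\nu$ and the fixed problem constants $C_{\mathcal T}$ and $\sigma$.*

The proof is in Appendix B.3. The constant in the original proof also contains $C_{\mathcal T}$, and the noise level is fixed there. With the smaller radii $B_h=Jb_h$ we have $G=\mathcal O(HC_{\mathcal T}^{H+1})$, so $d$ and $\nu$ disappear from the base of the exponential.

The condition $\nu>d/2-1$ serves only to make the exponent smaller than one. Changing one step of the proof removes the need for it.

**Theorem 2.** *Consider a Weakly Smooth MDP of any order $\nu\ge0$. With probability at least $1-\delta$, the same algorithm with the same parameters satisfies*
$$R_K\le\widetilde{\mathcal O}\Big(H(\sigma+G)\,K^{1-\frac{2(\nu+1)^2}{(d+2(\nu+1))^2}}\Big).$$

With $a:=d/(d+2m)\in(0,1)$, the exponent is $\frac12+a$ in Theorem 1 and $\frac12+a-\frac{a^2}2<1$ in Theorem 2. The proof is in Appendix B.4, which is not needed for Theorem 1.

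## 6. Comparison with Related Literature

### 6.1. The Original Proof

The only earlier proof of Theorem 1 that we know is the original one. The table shows what takes the place of each of its steps.

| Maran et al. (2024a) | This paper |
|---|---|
| Mollification and a limiting argument | Not needed |
| Simultaneous approximation theorem (cited) | The averaging formula (7) |
| Approximate closure of the sets $\mathcal B_h$ and a bound on the inherent Bellman error | Not needed, since $\Pi Q_h^*\in\mathcal B_h$ suffices |
| Regret theorem for Eleanor (cited) and verification of its hypotheses | Lemmas 2 and 3 and Appendix B.3 |

One of those hypotheses is $\|\varphi(z)\|_2\le1$. It fails at the corners of the cube for large $N$, because $\varphi_j(1)=\sqrt{j+1/2}$. Our proof uses (3) instead, and $L$ appears only inside logarithms.

### 6.2. Sources of the Techniques

The individual tools are classical, and our contribution is the shorter route through them.

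Lemma 1 combines reflection across a face (Hestenes, 1941) with the Jackson–Stechkin method of kernels and higher differences (see DeVore & Lorentz, 1993, Chapter 7). Proving Jackson's theorem by convolution with an algebraic kernel is also an old idea (see Bojanic & DeVore, 1969). Maran et al. (2024b) use trigonometric convolution for periodic smooth MDPs with a generative model.

Lemma 2 condenses the regression analysis of Zanette et al. (2020), using the Gaussian mixture argument found in Abbasi-Yadkori et al. (2011). Lemma 3 is the elliptical potential argument (Lai & Wei, 1982; Abbasi-Yadkori et al., 2011). Optimism at the initial state and the telescoping of Bellman residuals are standard. Allowing Bellman updates to lie in a larger class than the candidates parallels the generalized completeness condition of Jin et al. (2021).

The local Taylor expansions behind Theorem 2 appear in Liu et al. (2021) and in the eluder dimension bound of Maran et al. (2024a).

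### 6.3. Other Classes of Smooth MDPs

Later work obtains better rates with different algorithms under stronger assumptions. Maran et al. (2024c) reach the exponent $\frac{m+2d}{2m+2d}$ when the Bellman operator maps all *bounded* functions to smooth ones. Hu & Simchi-Levi (2026) determine the minimax exponent when rewards and transition densities lie in a Sobolev ball. Neither setting contains all Weakly Smooth MDPs, so neither result implies Theorem 1 or 2.

## 7. Conclusions

The regret bound for Legendre-Eleanor follows from an averaging formula, a ridge regression inequality and a determinant identity. The direct proof also keeps track of the smoothness of the Bellman residuals, which gives sublinear regret for all $\nu$ and $d$.

**Future works.** We do not claim that the exponent in Theorem 2 is optimal, and the algorithm remains computationally inefficient. We have not treated the separate guarantee of Maran et al. (2024a) for Legendre-LSVI on Strongly Smooth MDPs.

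## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Bagby, T., Bos, L., and Levenberg, N. Multivariate simultaneous approximation. *Constructive Approximation*, 18, 2002.
- Bojanic, R. and DeVore, R. A proof of Jackson's theorem. *Bull. Amer. Math. Soc.*, 75:364–367, 1969.
- DeVore, R. A. and Lorentz, G. G. *Constructive Approximation*. Springer, 1993.
- Hestenes, M. R. Extension of the range of a differentiable function. *Duke Math. J.*, 8, 1941.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Jin, C., Liu, Q., and Miryoosefi, S. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
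- Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 1982.
- Liu, Y., Wang, Y., and Singh, A. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.
- Maran, D., Metelli, A. M., Papini, M., and Restelli, M. No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792, 2024a.
- Maran, D., Metelli, A. M., Papini, M., and Restelli, M. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. *COLT*, 2024b.
- Maran, D., Metelli, A. M., Papini, M., and Restelli, M. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024c.
- Song, Z. and Sun, W. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.
- Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

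## A. Notation

| Symbol | Meaning |
|---|---|
| $m$ | $\nu+1$ |
| $N$, $n$ | Degree and dimension of $\mathcal P_N$ |
| $\Pi$, $J$ | Approximation map and constant of Lemma 1 |
| $L$ | Bound on the norm of the features |
| $B$ | Bound on the smoothness norm of the candidates |
| $G$ | Bound on the smoothness norm of $\Pi\mathcal T_hf$ for $f\in\mathcal B_{h+1}$, with $G\ge B$ |
| $\varepsilon$ | Approximation error $GN^{-m}$ |

## B. Proofs

### B.1. Approximation by averaging translates (Lemma 1)

Let $c_j:=(-1)^{j+1}\binom mj$. If $\psi:\mathbb R\to\mathbb R$ has a Lipschitz derivative of order $\nu$, the integral formula for its $m$-th difference gives
$$\Big|\psi(0)-\sum_{j=1}^mc_j\psi(j)\Big|=\Big|\int_{[0,1]^m}\psi^{(m)}(t_1+\dots+t_m)\,dt\Big|\le\|\psi^{(m)}\|_{L^\infty}.\tag{6}$$

*Extension.* Extend $f$ across the face $z_1=1$ by
$$f(1+t,z'):=\sum_{j=1}^mc_jf(1+t-jt,z'),\qquad0<t\le1/m.$$
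By (6) with $\psi(t)=(1-t)^i$, we have $\sum_jc_j(1-j)^i=1$ for $0\le i\le\nu$. Hence all derivatives of order at most $\nu$ match on the face, and the extension is $\mathcal C^{\nu,1}$. Do this for each of the $2d$ faces in turn. Then multiply by a fixed smooth cutoff that equals $1$ on $\mathcal Z$ and is supported inside the enlarged box. The result is an extension $F\in\mathcal C^{\nu,1}(\mathbb R^d)$, linear in $f$ and supported in $[-2,2]^d$, with $\|F\|_{\mathcal C}=\mathcal O(\|f\|_{\mathcal C})$.

*A small random shift with a polynomial density.* Let $q$ be the largest odd integer with $d(2m+2)(q-1)\le N$, so that $q\ge N/(4d(m+1))$. The Chebyshev polynomial $T_q$ is odd, so
$$w(t):=\big(T_q(t)/t\big)^{2m+2}$$
is a nonnegative polynomial of degree $(2m+2)(q-1)$.

On $[-1,1]$ we have $|T_q(t)|=|\sin(q\arcsin t)|\le1$. For $|t|\le1/q$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives $|T_q(t)|\ge q|t|/2$. Thus $\int_{-1}^1w\ge(q/2)^{2m+1}$. If $\tau$ has density proportional to $w$ on $[-1,1]$, splitting at $|\tau|=1/q$ gives
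$$\mathbb E|\tau|^m\le q^{-m}+2\,(2/q)^{2m+1}\int_{1/q}^\infty t^{-m-2}\,dt\le4^{m+1}q^{-m}.$$
Let $Y$ have $d$ independent coordinates distributed as $3\tau$. Then $\mathbb E\|Y\|_1^m\le(3d)^m\,\mathbb E|\tau|^m=\mathcal O(N^{-m})$. On $[-3,3]^d$, the density of $Y$ is a polynomial $W$ of total degree at most $N$.

*The approximant.* For $z\in\mathcal Z$, define
$$\Pi f(z):=\sum_{j=1}^mc_j\,\mathbb E\,F(z+jY).\tag{7}$$

- We have $\mathbb EF(z+jY)=j^{-d}\int_{[-2,2]^d}F(x)\,W\big(\frac{x-z}j\big)\,dx$, because $\frac{x-z}j\in[-3,3]^d$ throughout the integral. Hence $\Pi f\in\mathcal P_N$.
- Translating and averaging do not increase $\|\cdot\|_{\mathcal C}$. Hence $\|\Pi f\|_{\mathcal C}\le2^m\|F\|_{\mathcal C}$.
- By (6) with $\psi(t)=F(z+tY)$, we have $|f(z)-\Pi f(z)|\le\|F\|_{\mathcal C}\,\mathbb E\|Y\|_1^m=\mathcal O(N^{-m}\|f\|_{\mathcal C})$. ∎

### B.2. Two lemmas on least squares

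For at most $k$ vectors $x_i\in\mathbb R^n$ of norm at most $L$, the AM–GM inequality applied to the eigenvalues gives
$$\log\det\Big(I+\sum_ix_ix_i^\top\Big)\le n\log(1+kL^2/n).\tag{8}$$

The first lemma says that the ridge estimate is close to every polynomial that approximates the Bellman update and has moderate coefficients. That polynomial need not belong to $\mathcal B_h$.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $h\in[H]$, $k\in[K]$, $f\in\mathcal B_{h+1}$ and $g\in\mathcal P_N$,*
$$\|\widehat{\mathcal T}_h^kf-g\|_{h,k}\le\beta_k+\|g\|_2+\sqrt k\,\|\mathcal T_hf-g\|_\infty.$$

*Proof.* Fix $h$ and $k$, and write $\Sigma=\Sigma_h^k$, $x_i=\varphi(z_h^i)$ and $v=\sigma+B$. The set $\mathcal B_{h+1}$ lies in the ball of radius $B$ of the $n$-dimensional space $(\mathcal P_N,\|\cdot\|_\infty)$. By comparison of volumes, it contains a $B/(2\sqrt k)$-net with at most $(1+4\sqrt k)^n$ elements.

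For $f_0$ in this net, put
$$\xi_i:=r_h^i+V_{f_0}(s_{h+1}^i)-\mathcal T_hf_0(z_h^i),\qquad S:=v^{-1}\sum_{i<k}\xi_ix_i.$$
Given the history up to $z_h^i$, the variable $\xi_i$ is the sum of the reward noise and a centered variable that is $B$-subgaussian by Hoeffding's lemma. It is therefore $v$-subgaussian. Conditioning successively gives, for every $u\in\mathbb R^n$,
$$\mathbb E\exp\Big(u^\top S-\tfrac12u^\top(\Sigma-I)u\Big)\le1.$$
Integrating over $u\sim\mathcal N(0,I)$ yields
$$\mathbb E\Big[(\det\Sigma)^{-1/2}\exp\big(\tfrac12S^\top\Sigma^{-1}S\big)\Big]\le1.$$
Apply Markov's inequality and (8), and take a union bound over the net, $h$ and $k$. With probability at least $1-\delta/2$, in all these cases,
$$v\sqrt{S^\top\Sigma^{-1}S}\le\beta_k-v.\tag{9}$$

Now take arbitrary $f$ and $g$, and let $f_0$ be a net point nearest to $f$. By (1),
$$r_h^i+V_f(s_{h+1}^i)-g(z_h^i)=\xi_i+\Delta_i,\qquad|\Delta_i|\le B/\sqrt k+\|\mathcal T_hf-g\|_\infty.$$
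The vector $u:=\widehat{\mathcal T}_h^kf-g$ satisfies $\Sigma u=vS+\sum_{i<k}\Delta_ix_i-g$. Multiply by $u^\top$ and apply Cauchy–Schwarz to each of the three terms:
$$\|u\|_{h,k}^2\le\|u\|_{h,k}\Big(v\sqrt{S^\top\Sigma^{-1}S}+\Big(\sum_{i<k}\Delta_i^2\Big)^{1/2}+\|g\|_2\Big).$$
The claim follows from (9) and $B\le v$. ∎

The second lemma is deterministic and holds for arbitrary $n$ and $L$.

**Lemma 3.** *Let $x_1,\dots,x_t,u_1,\dots,u_t\in\mathbb R^n$ satisfy $\|x_k\|_2\le L$ and $\|u_k\|_2^2+\sum_{i\le k}(u_k^\top x_i)^2\le\gamma^2$ for all $k\le t$. Then*
$$\sum_{k=1}^t|u_k^\top x_k|\le\gamma\sqrt{tn\log(1+tL^2/n)}.$$

*Proof.* Let $\Lambda_k:=I+\sum_{i\le k}x_ix_i^\top$ and $\omega_k:=x_k^\top\Lambda_k^{-1}x_k$. Since $\det\Lambda_{k-1}=(1-\omega_k)\det\Lambda_k$,
$$\sum_k\omega_k\le-\sum_k\log(1-\omega_k)=\log\det\Lambda_t.$$
The hypothesis reads $u_k^\top\Lambda_ku_k\le\gamma^2$, so $|u_k^\top x_k|\le\gamma\sqrt{\omega_k}$. Sum over $k$, and use Cauchy–Schwarz and (8). ∎

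### B.3. Proof of the regret bound (Theorem 1)

Define the Bellman residuals
$$e_h^k:=f_h^k-\mathcal T_hf_{h+1}^k.$$
By Assumption 1, we always have $\|e_h^k\|_{\mathcal C}\le B+C_{\mathcal T}(B+1)\le2G$. By (3), all the radii (5) are at most
$$\rho:=\beta_K+\sqrt{2^dn}\,G+2\varepsilon\sqrt K.$$
The choice of $N$ gives $\sqrt K\le N^{m+d/2}$, and $n\le(2N)^d$. Hence
$$\varepsilon\sqrt K\le GN^{d/2},\qquad\rho=\widetilde{\mathcal O}\big((\sigma+G)N^{d/2}\big).\tag{10}$$

**Step 1: optimism.** Let $f_h^*:=\Pi Q_h^*$. By (2) and Lemma 1, $f_h^*\in\mathcal B_h$ and $\|f_h^*-Q_h^*\|_\infty\le\varepsilon$. By (1), it follows that $\|\mathcal T_hf_{h+1}^*-f_h^*\|_\infty\le2\varepsilon$. Lemma 2 with $f=f_{h+1}^*$ and $g=f_h^*$ then gives (4). So, on the event of that lemma, $(f_h^*)_h$ is feasible in every episode, and
$$V_{f_1^k}(s_1^k)\ge V_{f_1^*}(s_1^k)\ge V_1^*(s_1^k)-\varepsilon.$$

**Step 2: from regret to residuals.** Let $\mathbb E_k$ denote expectation given the earlier episodes and $s_1^k$. The policy is greedy, so $f_h^k(z_h^k)=V_{f_h^k}(s_h^k)$. Telescoping over $h$ gives
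$$V_{f_1^k}(s_1^k)-V_1^{\pi_k}(s_1^k)=\mathbb E_kX_k,\qquad X_k:=\sum_{h=1}^He_h^k(z_h^k).$$
Since $|X_k|\le2GH$, the Azuma–Hoeffding inequality gives $\sum_k(\mathbb E_kX_k-X_k)\le2GH\sqrt{2K\log(2/\delta)}$ with probability at least $1-\delta/2$.

From now on we work on the intersection of this event with that of Lemma 2, which has probability at least $1-\delta$. There,
$$R_K\le K\varepsilon+2GH\sqrt{2K\log(2/\delta)}+\sum_{h=1}^H\sum_{k=1}^K|e_h^k(z_h^k)|.\tag{11}$$

**Step 3: summing the residuals.** Fix $h$, and set $g_k:=\Pi\mathcal T_hf_{h+1}^k$ and $u_k:=f_h^k-g_k$. Assumption 1 and Lemma 1 give $\|g_k\|_\infty\le G$ and $\|\mathcal T_hf_{h+1}^k-g_k\|_\infty\le\varepsilon$.

In the norm $\|\cdot\|_{h,k}$, both $f_h^k$ and $g_k$ are within $\rho$ of $\widehat{\mathcal T}_h^kf_{h+1}^k$. For $f_h^k$ this is feasibility, and for $g_k$ it follows from Lemma 2 and (3). Thus $\|u_k\|_{h,k}\le2\rho$. Since also $|u_k(z_h^k)|\le2G\le2\rho$, we obtain
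$$\|u_k\|_2^2+\sum_{i\le k}u_k(z_h^i)^2\le(3\rho)^2,\qquad\|e_h^k-u_k\|_\infty\le\varepsilon.\tag{12}$$
Lemma 3 with $x_k=\varphi(z_h^k)$ now gives
$$\sum_{k=1}^K|e_h^k(z_h^k)|\le K\varepsilon+3\rho\sqrt{Kn\log(1+KL^2/n)}.$$
Substitute this into (11), and use (10) and $N\le2K^{1/(d+2m)}$:
$$R_K\le\widetilde{\mathcal O}\big(H(\sigma+G)N^d\sqrt K\big)=\widetilde{\mathcal O}\Big(H(\sigma+G)K^{\frac{3d/2+m}{d+2m}}\Big).$$
For the original radii, $B\le H(3JC_{\mathcal T})^H$. All factors depending on $H$ are then bounded by $C_{\rm Ele}^H$ for a suitable constant $C_{\rm Ele}$. ∎

**Remark (other confidence radii).** If radii larger than (5) are used, the proof applies with $\rho$ increased to dominate them.

One may also replace $2\varepsilon$ in (5) by any number $\mathcal I\le2\varepsilon$ that bounds the inherent Bellman error
$$\max_h\max_{f\in\mathcal B_{h+1}}\min_{g\in\mathcal B_h}\|\mathcal T_hf-g\|_\infty.$$
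For the original radii this includes the exact error, which is at most $\varepsilon$ by Lemma 1. In Step 1, choose $f_h^*\in\mathcal B_h$ backwards in $h$ so that $\|\mathcal T_hf_{h+1}^*-f_h^*\|_\infty\le\mathcal I$. This sequence is feasible by Lemma 2, and $\|f_1^*-Q_1^*\|_\infty\le H\mathcal I$ by (1). The first term of (11) becomes at most $2HK\varepsilon$, so both theorems hold unchanged.

### B.4. Proof of the improved bound (Theorem 2)

The derivation of (10)–(12) did not use $\nu>d/2-1$. We keep those bounds and apply Lemma 3 to local Taylor coefficients instead of Legendre coefficients. Fix $h$ and drop it from the notation. We know that $\|e^k\|_{\mathcal C}\le2G$, and (12) gives
$$\Big(\sum_{i\le k}e^k(z^i)^2\Big)^{1/2}\le3\rho+\varepsilon\sqrt K\le4\rho.$$

Partition $\mathcal Z$ into $\ell^d$ cubes of side $2/\ell$. Consider one cube, with center $y$. Let $E$ be the set of episodes $k$ for which $z^k$ lies in it, and let $t:=|E|$. For $k\in E$, define vectors of dimension $n_0:=\binom{\nu+d}{d}$ by
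$$\bar x_k:=\Big(\frac{(z^k-y)^\alpha}{\alpha!}\Big)_{|\alpha|\le\nu},\qquad\bar u_k:=\big(D^\alpha e^k(y)\big)_{|\alpha|\le\nu}.$$
They satisfy $\|\bar x_k\|_2\le\sqrt{n_0}$ and $\|\bar u_k\|_2\le2G\sqrt{n_0}$. By Taylor's theorem,
$$|e^k(z^i)-\bar u_k^\top\bar x_i|\le\zeta:=2G(d/\ell)^m\qquad\text{for all }i,k\in E.$$
Lemma 3 therefore applies to these vectors with $\gamma=2G\sqrt{n_0}+4\rho+\zeta\sqrt t$. Since $n_0=\mathcal O(1)$ and $G\le\rho$,
$$\sum_{k\in E}|e^k(z^k)|\le t\zeta+\gamma\sqrt{tn_0\log(1+t)}=\widetilde{\mathcal O}\big(\rho\sqrt t+\zeta t\big).$$

Now sum over the cubes. By Cauchy–Schwarz, $\sum\sqrt t\le\sqrt{\ell^dK}$. By (10), $\rho=\widetilde{\mathcal O}\big((\sigma+G)K^{\frac12-\frac m{d+2m}}\big)$. Hence
$$\sum_{k=1}^K|e^k(z^k)|\le\widetilde{\mathcal O}\Big((\sigma+G)K\big(\ell^{d/2}K^{-\frac m{d+2m}}+\ell^{-m}\big)\Big).$$
With $\ell=\lceil K^{2m/(d+2m)^2}\rceil$, the right-hand side is $\widetilde{\mathcal O}\big((\sigma+G)K^{1-2m^2/(d+2m)^2}\big)$.

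Finally, sum over $h$ in (11). Its first two terms are covered by the claimed bound, because $K\varepsilon\le GK^{1-m/(d+2m)}$ and
$$\frac{2m^2}{(d+2m)^2}\le\frac m{d+2m}\le\frac12.\qquad∎$$
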